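# A Golden-Ratio Threshold for Federated Learning with Auto-Tuned Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) lets many clients train one model, but each client needs a suitable step size. The method $\Delta$-SGD of Kim et al. (2024) computes it from a local smoothness estimate, multiplied by an amplifier $\gamma$, and limits its growth with a damping parameter $\delta$. We ask how much amplification the damping can compensate for. For convex clients with a common minimizer, we prove that some $\delta>0$ guarantees convergence for every number of local steps if and only if $\gamma<2/\sqrt\varphi\approx1.5723$, where $\varphi$ is the golden ratio. The default $\gamma=2$ fails for every $\delta$: the server can stay forever at a non-stationary point, even with identical clients and exact gradients. The same threshold governs the underlying adaptive gradient descent of Malitsky and Mishchenko.

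## 1 Introduction

In FL, $m$ clients train a shared model without pooling their data. The goal is to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$
$\Delta$-SGD (Kim et al., 2024) removes the search for client learning rates. With $g_k=\nabla f_i(y_k)$, client $i$ iterates
$$y_{k+1}=y_k-\eta_kg_k,\quad \eta_k=\min\Big\{\frac{\gamma\|y_k-y_{k-1}\|}{2\|g_k-g_{k-1}\|},\ \sqrt{1+\delta\theta_{k-1}}\,\eta_{k-1}\Big\},\quad \theta_k=\frac{\eta_k}{\eta_{k-1}}.\tag{2}$$

Two constants remain. Kim et al. use $\gamma=2$ and $\delta=0.1$ by default. Their nonconvex theorem instead takes $\gamma=\mathcal O(1/(K\sqrt T))$, for $K$ local steps and $T$ rounds. Their convex theorem concerns $\gamma=1$ without local iterations. This leaves a question: *which constant amplifiers are safe, and can slower growth make a large amplifier safe?*

**A two-step calculation as motivation.** Put $c=\gamma/2$. When a client meets a much larger gradient, its step size collapses, and its step length is multiplied by about $c$. Suppose the next gradient adds an orthogonal component. The step size can then stay almost unchanged while the step length grows by $\sqrt{1+c^2}$. Together, the two steps multiply the squared length by $c^2(1+c^2)$, whatever $\delta$ is. This factor equals one at $c^2=1/\varphi$, where $\varphi=(1+\sqrt5)/2$.

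**Contributions.** We prove that this calculation gives the exact threshold.

- We prove convergence for $\gamma<\gamma_-(\delta)$, with any number of local steps and partial participation (Theorem 1). For every $\delta<1$, this exceeds the previously known range $\gamma\le\sqrt2$, even on one machine.
- For $\gamma>\gamma_+(\delta)$, we construct spurious fixed points of $\Delta$-SGD, and periodic orbits of (2) on smooth strongly convex functions (Theorem 2).
- Both curves are explicit and tend to $2/\sqrt\varphi$ as $\delta\to0$ (Corollary 3). At $\delta=0.1$, both round to $1.57$.

## 2 Preliminaries and Related Work

**Background on adaptive step sizes.** Malitsky & Mishchenko (2020) introduced (2) with $\gamma=\delta=1$. They proved convergence for convex functions with locally Lipschitz gradient, and found $\gamma=2$ with small $\delta$ effective for neural networks. Malitsky & Mishchenko (2024, Section 2.1) raised the admissible amplifier to $\sqrt2$. Our analysis starts from the inequalities behind their equation (12).

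**Limitations of existing guarantees.** The latter paper allows any $c<1$ if the growth factor is replaced by $\sqrt{2(1-c^2)+\theta_{k-1}}$. For $\gamma>\sqrt2$ this factor can be below one, so the result covers (2) for no $\delta$. Latafat et al. (2024) obtain larger steps from other formulas. Kagawa & Yamashita (2026) relax the constant $\sqrt2$ by a summable error. We know of no convergence theorem for (2) with constant $\gamma>\sqrt2$ on general convex functions.

**Related work on counterexamples.** Malitsky & Mishchenko (2024, Theorem 1) show divergence when the growth condition is deleted. Burdakov et al. (2019) give a strongly convex counterexample for the Barzilai–Borwein method. Goujaud et al. (2023) disprove convergence of fixed-parameter methods by interpolating a cycle with a convex function. We follow that strategy, with the extra requirement that the gradients reproduce the adaptive step sizes. We know of no earlier convex counterexample that keeps both conditions in (2).

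## 3 $\Delta$-SGD: The Safe Range of the Amplifier

We study the method with exact gradients and its default $\theta_0=1$. The first entry of the minimum in (2) is $+\infty$ when $g_k=g_{k-1}$.

> **Algorithm 1** ($\Delta$-SGD; Kim et al., 2024). In round $t=0,1,\dots$:
> 1. Sample a set $\mathcal S_t$ of clients uniformly among sets of a fixed positive size.
> 2. Each $i\in\mathcal S_t$ starts at $y_0=x_t$, resets $(\eta_0,\theta_0)$, and takes $K$ steps of (2).
> 3. The server sets $x_{t+1}$ to the average of the resulting points $y_K$.

Write $c=\gamma/2$ and $s=c^2$. Let $r>1$ solve $r^2=1+\delta r$. By induction, $\theta_k\le r$. Define the increasing function
$$\Lambda(s)=\frac{1-s}{1-s-s^2},\qquad \tfrac12\le s<\tfrac1\varphi ,$$
whose range is $[2,\infty)$. For $\delta\in(0,1]$ we have $r\le\varphi$, and the equations
$$\Lambda(s_-)\,(r^2-1+s_-)=\frac{r+1}{r-1},\qquad \Lambda(s_+)\,(r^2+s_+)=\frac{r^2}{(r-1)^2}\tag{3}$$
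have unique solutions in $[1/2,1/\varphi)$. Set $\gamma_\pm(\delta)=2\sqrt{s_\pm}$. Then $\gamma_-(\delta)\ge\sqrt2$, with equality only at $\delta=1$.

### 3.1 Convergence Analysis

**Technical challenges.** The usual Lyapunov function is linear in the squared step length and the objective gap. For $\gamma>\sqrt2$, its one-step estimate fails when the step size collapses. We use three coupled bounds instead, one of which covers the iteration after a collapse. We must also absorb the cost of resetting the step size in every round.

**Assumption 1.** Each $f_i$ is convex with locally Lipschitz gradient, and the $f_i$ have a common minimizer $x^\star$.

Kim et al. also need a common minimizer to deduce convergence for (1) in the convex case. Put $D=\|x_0-x^\star\|$. Let $L>0$ be a Lipschitz constant of all $\nabla f_i$ on the ball of radius $2D$ around $x^\star$.

**Theorem 1.** *Let Assumption 1 hold, $\delta\in(0,1]$, and $0<\gamma<\gamma_-(\delta)$. There are $\varepsilon_0,C>0$, depending only on $\gamma$ and $\delta$, with the following properties.*

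*(a) If $\eta_0L\le\varepsilon_0$, then for every $K\ge1$ the iterates of Algorithm 1 converge almost surely to a minimizer, and*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[f(x_t)-f(x^\star)\big]\le\frac{CD^2}{T}\max\Big\{L,\ \frac{1}{\eta_0(1+\delta)^{(K-1)/2}}\Big\}.$$

*(b) If (2) is run on $f$ without resets, from any $\eta_0>0$, then $y_k$ converges to a minimizer and $\sum_k(f(y_k)-f(x^\star))<\infty$.*

The condition on $\eta_0$ does not involve $K$. An underestimate of $\eta_0$ costs only logarithmically many local steps per round. The proof is in Appendices A.1 and A.2.

## 4 Counterexample Setup and Results

**Setup.** All clients hold the same function, and their local iterates trace a closed polygon. A client first approaches the origin along a line, with geometrically growing steps. It then meets a sequence of ever steeper affine pieces, which throw it farther from the origin than it started. A chain of short segments turns it back onto the first line with almost no loss of distance.

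### 4.1 Results

**Theorem 2.** *Suppose that $\delta\in(0,1]$ and $\gamma>\gamma_+(\delta)$, or that $\delta>0$ and $\gamma\ge2/\sqrt\varphi$. There are $d$ and $C$, depending only on $\gamma$ and $\delta$, with the following properties.*

*(a) Let $\eta_0,L>0$ and $K\ge C$ satisfy $\eta_0Lr^K\ge C$. There are a convex function $f:\mathbb R^d\to\mathbb R$, having a minimizer and a bounded $L$-Lipschitz gradient, and a point $x_0$ with $\nabla f(x_0)\ne0$, such that Algorithm 1 with all $f_i=f$ gives $x_t=x_0$ for every $t$.*

*(b) For every $\eta_0>0$, there is a strongly convex function on $\mathbb R^d$ with Lipschitz gradient on which (2), run without resets, has a nonconstant periodic orbit.*

The proof is in Appendices A.3 and A.4. Call $(\gamma,\delta)$ *safe* if there is $\varepsilon_0>0$ such that Algorithm 1 converges almost surely to a minimizer, for every $K$, whenever Assumption 1 holds and $\eta_0L\le\varepsilon_0$.

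**Corollary 3.** *For $\gamma>0$, some pair $(\gamma,\delta)$ with $\delta>0$ is safe if and only if $\gamma<2/\sqrt\varphi$.*

*Proof.* As $\delta\to0$, the right sides of (3) tend to infinity, so $s_\pm\to1/\varphi$. Apply Theorems 1(a) and 2(a). ∎

**Changing the damping.** Table 1 evaluates (3). Its first row shows that the constant of Malitsky & Mishchenko (2024, Algorithm 1) cannot be raised by $1.4\%$.

| $\delta$ | Safe for $\gamma\le$ | Unsafe for $\gamma\ge$ |
|---|---|---|
| 1 | 1.4142 | 1.4337 |
| 0.5 | 1.5361 | 1.5474 |
| 0.1 (default) | 1.5683 | 1.5715 |
| 0.01 | 1.5719 | 1.5723 |

*Table 1: The bounds $\gamma_-$ and $\gamma_+$, rounded outward.*

**Changing the initial step size.** Decreasing $\eta_0$ delays the failure by only logarithmically many local steps. The counterexamples do need $K$ to be large, so they do not contradict the experiments of Kim et al.

## 5 Conclusion

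We showed that damping can compensate for exactly those amplifiers below $2/\sqrt\varphi$. At the default damping, $\gamma=1.56$ carries a convex convergence guarantee and $\gamma=1.58$ does not. For fixed $\delta$, the narrow interval $[\gamma_-,\gamma_+]$ remains undecided. Stochastic gradients and thresholds in a fixed dimension are further open directions.

## A Missing Proofs

Section A.1 proves a scalar inequality, and Section A.2 deduces Theorem 1. Section A.3 builds the outward part of the polygon, and Section A.4 proves Theorem 2. Auxiliary symbols are local to their subsection.

### A.1 A scalar inequality

In this subsection, $\delta\in(0,1]$, $s=s_-$ and $c=\sqrt{s_-}\in[0.707,0.787]$. Put
$$A=\Lambda(s),\qquad B=\frac2{r-1},\qquad N=\frac{A-1}{s}=A(1+s)-1 .$$
Then $N\ge A\ge2$.

**Lemma 4.** *Let $a_k,F_k\ge0$ and $\theta_0\in[0,r]$. Suppose that for consecutive triples $(a,F,\theta)=(a_k,F_k,\theta_k)$ and $(a',F',\tau)=(a_{k+1},F_{k+1},\theta_{k+1})$ there is always a real $p$ with*
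$$0<\tau\le\sqrt{1+\delta\theta},\quad a'\le(s-\tau^2)a+2\tau p,\quad(\tau-c)a\le p\le\tau a,\quad F'\le\tau F-p.\tag{4}$$
*Then $\sum_{k=0}^n(a_k-2F_k)\le Aa_0+BF_0$ for every $n$.*

*Proof.* Write $t=\sqrt{1+\delta\theta}\in[1,r]$ and $b(\theta)=B-1.8(r-\theta)$.

**Four elementary inequalities.** We claim that
$$A(s+t^2-1)\le b(\theta)+1,\tag{5}$$
$$t\,b(t)\le b(\theta)+2,\tag{6}$$
$$b(1)\le A+\tfrac12,\tag{7}$$
$$(2A+\tfrac12)\tfrac{1+s}{2+s}\le2+c(N-1).\tag{8}$$
Let $\rho=r-1\in(0,0.62)$.

Both sides of (5) are affine in $\theta$, and they agree at $\theta=r$ by (3). Their slopes satisfy
$$A\delta=\frac{(r+1)^2}{r(r^2-1+s)}\ge\frac{(r+1)^2}{r(r+0.62)}\ge1.8.$$
This proves (5). In particular, $b\ge As-1\ge0$ on $[0,r]$.

For (6), use $B+2=rB$ and $r-\theta=(r^2-t^2)/\delta$ to get
$$b(\theta)+2-t\,b(t)=(r-t)\big[B+1.8t-1.8(r+t)/\delta\big].$$
The bracket is smallest at $t=r$. There it equals $(1.8r\rho^2-1.6\rho+0.4)/(\delta r)$, which is positive because $1.6^2<4\cdot1.8\cdot0.4$.

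For (7), equation (3) gives $A\ge\frac{2+\rho}{\rho(\rho^2+2\rho+0.62)}$. It therefore suffices that
$$0.76-2.69\rho+0.116\rho^2+4.1\rho^3+1.8\rho^4\ge0 .$$
This polynomial is convex for $\rho\ge0$. At $0.41$ its value exceeds $0.01$ and its derivative lies in $(-0.032,0)$. Its tangent there is positive on $[0,0.62]$.

Clearing denominators turns (8) into
$$Q(c):=1.5-2c-2c^2+3c^3-3c^4+4c^5-1.5c^6+c^7\ge0.$$
We have $Q(0.72)>0.002$ and $|Q'(0.72)|<0.085$. On $[0.7,0.79]$,
$$Q''=(18c-4)+c^2(80c-36-45c^2)+42c^5\ge7.$$
Hence $Q\ge0.002-0.085^2/14>0$.

**The induction.** By (7), $b(\tau)\le A\max\{1,2\tau\}$. From (4),
$$a'+2\tau F'\le Z:=sa+\tau^2(2F-a),\qquad F'\le(c-\tau)a+\tau F.\tag{9}$$
The second inequality implies
$$(c+\tfrac\tau2)F'\le sa+\tfrac\tau2(c+\tfrac\tau2)(2F-a).\tag{10}$$

Replace the triple at index $n+1$ by $(0,0,c)$, which satisfies (4) with $p=0$. Let $S=\sum_{j=k}^n(a_j-2F_j)$, and let $S'$ be the next such sum, so that $S=a-2F+S'$. We prove by backward induction on $k$ that
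$$S\le Aa+b(\theta)F,\tag{G}$$
$$S\le Aa-2F+(b(\theta)+2)(2F-a)_+\quad\text{if }F\le a,\tag{H}$$
$$S\le N\max\{a+2\theta F,\ (c+\tfrac\theta2)F\}.\tag{M}$$
All three hold at $n+1$, and (G) at index $0$ proves the lemma. Assume them for $S'$. By (G) and (9),
$$S'\le AZ\quad\text{if }\tau\ge\tfrac12,\qquad S'\le\frac{AZ}{2\tau}\quad\text{if }\tau<\tfrac12.\tag{11}$$

**Proof of (H).** We need $S'\le(A-1)a+(b(\theta)+2)(2F-a)_+$. If $2F\le a$ or $\tau<1/2$, then (M), (9) and (10) give
$$S'\le Nsa+0.26N(2F-a)_+ .$$
This suffices, since $Ns=A-1$ and $0.26N\le As\le b(\theta)+2$.

Otherwise, (11) gives $S'\le Asa+At^2(2F-a)$. By (5), $At^2\le b(\theta)+2+(A-1-As)$. The claim follows because $A-1-As\ge0$ and $2F-a\le a$.

**Proof of (G).** For $F\le a$, it follows from (H). Let $F>a$. We have
$$S'\le A\big((s-\tau^2)a+2\tau p\big)+b(\tau)(\tau F-p).$$
If $b(\tau)\le2A\tau$, the right side is largest at $p=\tau a$, where it equals $A(s+\tau^2)a+\tau b(\tau)(F-a)$. Otherwise $\tau<1/2$, and it is largest at $p=(\tau-c)a$, where it is at most $Asa+c\,b(\tau)F$. By (5) and (6), both expressions are at most $(A-1)a+(b(\theta)+2)F$.

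**Proof of (M).** If $2F\le a$, use (H). Otherwise, by homogeneity, we may assume
$$2F>a,\qquad a+2\theta F\le1,\qquad(c+\tfrac\theta2)F\le1,$$
and must show $S\le N$. In particular, $a\le1$ and $F\le1/c$.

*Case 1: $\tau<1/2$.* By (9), $F'\le c+\frac12(\frac1c-1)<0.93$, so $(c+\frac\tau2)F'<1$. If $Z\le1$, then (M) gives $S\le S'\le N$.

Suppose $Z>1$. Since $Z\le s+2\tau^2$, we have $\tau>0.4$. Since $\tau^2(2F-a)>1-s$, we have $2F-a>1$. Now (11) gives $S\le-1+A(s+0.5)/0.8\le N$.

*Case 2: $1/2\le\tau\le c$.* Here $Z\le2sF$. By (11) and $2c\le1+s$,
$$S\le a+2(As-1)F\le1+2Ac-2/c\le N.$$

*Case 3: $\tau>c$.* Put $P=p/\tau$. From (4),
$$0\le P\le\min\{a,F\},\qquad a'\le(s+t^2)P,\qquad F'\le t(F-P).\tag{12}$$
If $2F'\le a'$, then (H) gives $S'\le Aa'$. Also,
$$a'\le(1+s)P+\theta F\le P+sa+\tfrac{1-a}2\le P+s.$$
Thus $S\le1-2P+A(P+s)\le N$.

Now let $2F'>a'$. Define
$$\hat b=A+\tfrac12+1.8(t-1)\ge b(\tau),\qquad\alpha=\frac{t}{t+s+t^2}\in[\tfrac13,\tfrac25].$$
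We claim that
$$S'\le(A+\hat b)\big(\alpha a'+(1-\alpha)F'\big).\tag{13}$$
For $F'\le a'$, use (H) with $\hat b$ in place of $b(\tau)$, and compare the two affine bounds at $F'=a'/2$ and $F'=a'$. For $F'\ge a'$, use (G) and $\alpha(A+\hat b)\le A$. The last inequality holds because $\hat b\le A+t\le A(1+t/2)\le A(t+s/t)$.

By (12) and (13), $S'\le\Gamma(t)F$, where
$$\Gamma(t)=\big(2A+\tfrac12+1.8(t-1)\big)h(t),\qquad h(t)=\frac{t(s+t^2)}{t+s+t^2}.$$
On $[1,\varphi]$, we have $h\le2t/3$ and $h'=(1-\alpha)^2+2t\alpha^2\le\min\{0.68t,1\}$. Therefore
$$\Gamma'(t)\le1.2t+0.68t(2A+\tfrac12)+0.7t\le(1.5A+2)t\le(N+3)t.$$
Integrating from $1$, and using (8) and $t^2-1\le\theta$, gives $\Gamma(t)\le2+2\theta+(N-1)(c+\frac\theta2)$. Hence
$$S\le(a+2\theta F)+(N-1)(c+\tfrac\theta2)F\le N.\qquad∎$$

### A.2 Proof of Theorem 1

We return to $c=\gamma/2$ and $s=c^2<s_-$, keeping $A$ and $B$ from Lemma 4. For one client, put
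$$u_k=\eta_kg_k,\qquad a_k=\|u_k\|^2,\qquad E_k=f_i(y_k)-f_i(x^\star),\qquad F_k=\eta_kE_k.$$
Convexity gives, for every minimizer $x^\star$,
$$\|y_{k+1}-x^\star\|^2\le\|y_k-x^\star\|^2+a_k-2F_k.\tag{14}$$

Let $\tau=\theta_{k+1}$ and $p=\langle u_k,u_{k+1}\rangle$. Rule (2) implies $\|u_{k+1}-\tau u_k\|\le c\|u_k\|$. Squaring gives the bound on $a'$ in (4), and Cauchy–Schwarz gives the lower bound on $p$. The upper bound on $p$ is monotonicity of $\nabla f_i$. The bound on $F'$ is the convexity inequality $E_k\ge E_{k+1}+\langle g_{k+1},u_k\rangle$.

Choose $\varepsilon\in(0,1]$ with $s+2\varepsilon r^2\le s_-$ and $c+\varepsilon r\le\sqrt{s_-}$. Then the triples $((1+\varepsilon)a_k,F_k,\theta_k)$ satisfy (4) with parameter $s_-$ and the same $p$, since $2\varepsilon\tau p\le2\varepsilon r^2a_k$. Lemma 4 yields
$$(1+\varepsilon)\sum_{k<K}a_k\le2\sum_{k<K}F_k+2Aa_0+BF_0.\tag{15}$$

**Part (b).** By (14) and (15), the iterates are bounded, and $\sum F_k$ and $\sum a_k$ are finite. If $L'$ is a Lipschitz constant of the gradient on a ball containing them, then $\eta_k\ge\min\{\eta_0,c/L'\}$. Hence $\sum E_k<\infty$, and every cluster point is a minimizer. By (14), the distance to each minimizer converges. So the whole sequence converges.

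**Part (a).** Take $\varepsilon_0=\varepsilon c/(8(2A+B))$ and suppose $\|y_0-x^\star\|\le D$. Whenever $\|y_k-x^\star\|\le D$, the descent lemma at $y_k-g_k/L$ gives $\|g_k\|^2\le2LE_k$.

Continue the local sequence indefinitely, and let $k_0$ be the first index with $\sum_{k\le k_0}\eta_k>c/(4L)$. By induction, the following hold for $k<k_0$:

- $a_k\le F_k/2$, so $\|y_{k+1}-x^\star\|\le D$;
- the growth condition determines $\eta_{k+1}$, so $\theta_{k+1}\ge\sqrt{1+\delta}$;
- $E_{k+1}\ge E_k-\eta_k\|g_k\|^2\ge(1-2L\eta_k)E_k$.

Thus $k_0$ is finite and $E_k\ge E_0/2$ for $k\le k_0$. Consequently,
$$\sum_{k<K}F_k\ge\tfrac12\bar\eta E_0,\qquad\bar\eta:=\min\Big\{\eta_0(1+\delta)^{(K-1)/2},\frac c{4L}\Big\}.$$

If $K\le k_0$, every local step has $a_k\le F_k/2$. If $K>k_0$, then $\sum_{k<K}F_k\ge cF_0/(8L\eta_0)$. As $a_0\le F_0$, the last two terms of (15) then sum to at most $\varepsilon\sum_{k<K}F_k$. In both cases,
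$$\sum_{k<K}(a_k-2F_k)\le-\tfrac\varepsilon2\sum_{k<K}F_k\le-\tfrac{\varepsilon\bar\eta}4E_0.$$
Summing (14) and applying Jensen's inequality at the server gives
$$\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-\frac{\varepsilon\bar\eta}{4|\mathcal S_t|}\sum_{i\in\mathcal S_t}\big(f_i(x_t)-f_i(x^\star)\big).$$
So $\|x_t-x^\star\|\le D$ in every round. Taking expectations and summing proves the rate. It also shows that $f(x_t)\to f(x^\star)$ almost surely. The last display holds for every minimizer of $f$, in particular for a cluster point of $(x_t)$, so $x_t$ converges. ∎

### A.3 Construction of the outward path

A **ladder** consists of a unit vector $q_0$ and blocks $j=1,\dots,J$ of two kinds.

- A *single* has one step, $p_j=q_j$.
- A *pair* has two steps $p_j,q_j$, with $q_j-p_j\perp p_j$ and $\|q_j-p_j\|\le c\|p_j\|$.

In both cases $\|p_j\|=c\|q_{j-1}\|$. Start at $w_0=0$, and subtract $q_0$ and then the steps of the blocks in order. The *points* of a block are those from which its steps are taken. Let $w_j$ be the last point of block $j$, and let $z$ be the endpoint of the walk.

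We require vectors $\nu_j\perp p_j,q_j$, nonzero for pairs, and a unit vector $v$, such that the following hold for all $j\ge1$ and $u\in\{p_j,q_j\}$.

- **(L1)** Every point $x$ before block $j$, including $0$, satisfies $\langle u,x-w_j\rangle\le0$. In case of equality, $\langle\nu_j,x-w_j\rangle<0$.
- **(L2)** $\langle u,z\rangle<0$ and $\langle u,v\rangle\le0$.
- **(L3)** The angle $\psi$ between $v$ and $q_0$ is less than $\pi/2$, and $(1-\frac1r)\|z\|>\max\{\frac{\cos\psi}r,\frac{\sin\psi}c\}$.

**Lemma 5.** *Under the hypotheses of Theorem 2, a ladder exists. It can be chosen with $z,v$ linearly independent and with strict inequalities in (L1), in (L2), and in the definition of a pair.*

*Proof.* All vectors denoted by $e$, with distinct indices or primes, are orthonormal.

**Range $s\ge1$.** Take $q_0=v=e_0$ and singles $q_j=c^je_j$, with $\nu_j=-e_{j-1}$. Conditions (L1) and (L2) are immediate, and $\|z\|\to\infty$ as $J\to\infty$.

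**Range $0.82\le s<1$.** Take $q_0=v=e_0$, and repeat the following three blocks in four fresh coordinates each time:

1. the single $e_1$;
2. the pair $p=-se_1+\sqrt{s(1-s)}\,e_2$, $\ q=p+se_3$;
3. the single $se_1+c^3e_4$.

The squared step lengths are $1$, $s$, $s(1+s)$ and $s^2(1+s)$. Scale repetition $l\ge0$ by $c\,(s^3(1+s))^{l/2}$. In its own unscaled coordinates, a repetition has points $0$, $-e_1$, $w$ and $w-q$, where $w=-e_1-p$ is orthogonal to $p$ and $q$. All earlier points project to $0$.

For the first single, (L1) holds with $\nu$ equal to minus the previous repetition's $e_4$, or $-e_0$ initially. For the pair, it holds with $\nu=w$. For the last single it is strict, since $w-q$ is the first point with positive $e_1$-coordinate, namely $2s-1$.

The repetition ends at $-(1-s)e_1-2\sqrt{s(1-s)}\,e_2-se_3-c^3e_4$. This vector has negative inner product with all four steps, which gives (L2). Since $s^3(1+s)>1$, enough repetitions give (L3).

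**Range $1/2\le s<0.82$.** Put $\lambda=s(1+s)$ and $R=s/(1-s)$. We choose $\alpha,\beta>0$ and $\omega\in\{0,\frac12\}$ such that, with $\mu=\alpha\sqrt\lambda$,
$$\begin{gathered}\mu(1+\beta)=R,\qquad \alpha^2+\beta^2<R,\qquad\alpha^2+\omega<R,\qquad\beta<\lambda,\\ \beta\lambda<\mu<1+(1-\omega)\beta\lambda,\qquad(1-\omega)\mu<1.\end{gathered}\tag{16}$$

If $s<1/\varphi$, take $\omega=0$, $\mu=\lambda$ and $\beta=s^2/(1-s^2)$. Then $R-\alpha^2=\beta\lambda$ and $\beta<s<\lambda<1$, which give (16).

If $s\ge1/\varphi$, take $\omega=\frac12$. First let $\mu>0$ solve $\mu+\mu^2/\lambda=R$, and let $\beta=\mu/\lambda$. Then $R-\alpha^2=\beta\lambda=\mu$. Since $1\le\lambda<1.5$ and $1<R<4.6$, we have $\frac12<\mu<2$. The inequality $\beta<\lambda$ is equivalent to $s(1+s)^2(1-s^3)>1$. This holds at $1/\varphi$ and at $0.82$, hence between them by log-concavity. All of (16) now holds, except that $\beta\lambda=\mu$. Decrease $\beta$ slightly and reset $\mu=R/(1+\beta)$.

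With $\chi^2=R-\alpha^2-\beta^2$ and $\sigma_j=\sqrt{(1-s)\lambda^j}$, define
$$\xi_j=\alpha e_j-\beta e_{j+1}+\chi e_j',\qquad p_j=\sigma_{j-1}\xi_j,\qquad q_j=\sigma_j(e_j-\xi_{j+1}).$$
Use this $q_0$ and the pairs $j=1,\dots,H$, where $H\ge3$. Direct computation gives
$$\|q_j\|^2=\lambda^j,\qquad\langle p_j,q_j\rangle=\|p_j\|^2=s\lambda^{j-1},\qquad\|q_j-p_j\|^2=s\|p_j\|^2.$$
The points of pair $j$ are $o_j=w_j+p_j$ and $w_j=-\sum_{i<j}\sigma_ie_i$.

Both $p_j$ and $q_j$ are orthogonal to $w_j$ and to every earlier point except $o_{j-1}$. With $o_{j-1}$, their inner products are negative. The other earlier points have $e_{j-1}$-coordinate $0$ or $-\beta\sigma_{j-1}/\lambda$, both larger than $-\sigma_{j-1}$. Thus (L1) holds with $\nu_j=-e_{j-1}$.

Finish with the single
$$u_*=\sigma_H\big(-\omega e_H+\alpha e_{H+1}+\sqrt{R-\alpha^2-\omega^2}\,e_*\big).$$
Its inner product with its own point $w_H-q_H$ is $\sigma_H^2(\omega+\alpha^2)$. With any earlier point, it is at most $\sigma_H^2\omega\beta/\lambda$. So (L1) is strict for this block.

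The endpoint is $z=w_H-q_H-u_*$, and $\langle u_*,z\rangle=\sigma_H^2(\omega+\alpha^2-R)<0$. The other inner products with $z$ are as follows.

| $j$ | $-\langle\xi_j,z\rangle/\sigma_j$ | $-\langle q_j,z\rangle/\sigma_j^2$ |
|---|---|---|
| $\le H-3$ | $\alpha-\beta\sqrt\lambda$ | $1-\mu+\beta\lambda$ |
| $H-2$ | $\alpha-\beta\sqrt\lambda$ | $1-\mu+(1-\omega)\beta\lambda$ |
| $H-1$ | $\alpha-(1-\omega)\beta\sqrt\lambda$ | $1-(1-\omega)\mu$ |
| $H$ | $(1-\omega)\alpha$ | $1-\omega+\beta^2+\chi^2$ |

Every entry is positive by (16). Take $v$ proportional to $e_0-\alpha e_1-\chi e_1'$. It satisfies (L2), and $\sin^2\psi=(1-s)\beta^2$. Moreover, $\|z\|^2\ge(1-s)\sum_{i<H}\lambda^i$. For $s\ge1/\varphi$ this is unbounded, so (L3) holds for large $H$.

For $s<1/\varphi$, the hypotheses give $r\le\varphi$ and $s>s_+$. The lower bound on $\|z\|^2$ tends to $\Lambda(s)$. Also,
$$(1-s)\beta^2\le(1-s)s^2\le\tfrac4{27}<\frac s{r^2+s}.$$
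Rotate $v$ toward a fresh coordinate until $\sin^2\psi=s/(r^2+s)$. This preserves (L2), and the maximum in (L3) becomes $(r^2+s)^{-1/2}$. By (3) and $s>s_+$, condition (L3) holds for large $H$.

**Strictness.** Perturb $v$ toward $z$ to make (L2) strict, and then generically to make $v,z$ independent. Next, add $\kappa_j\nu_j$ to each step of block $j$, where $\kappa_j=\kappa^{J+1-j}$. For pairs, this preserves $q_j-p_j\perp p_j$ and makes the norm inequality strict. Successively rescale block $j$ by $1+O(\kappa_j^2)$ to restore $\|p_j\|=c\|q_{j-1}\|$.

The inner product in (L1) becomes
$$\langle u,x-w_j\rangle+\kappa_j\langle\nu_j,x-w_j\rangle+o(\kappa_j),$$
which is negative for small $\kappa>0$. The other strict inequalities persist. ∎

### A.4 Proof of Theorem 2

**Closing the polygon.** Take a strict ladder from Lemma 5. The vectors $z,v$ bound a planar sector of angle $\Psi<\pi$. Divide it by rays into $M$ equal sectors. Set $z_0=z$, and let $z_{i+1}$ be the projection of $z_i$ onto the next ray. Then $z_M=\cos^M(\Psi/M)\|z\|v$. Fix $M$ so large that (L3) holds with $z_M$ in place of $z$, and put $z_{M+1}=0$.

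For small $\epsilon>0$, scale block $j$ by $(1-\epsilon)^j$ and move $z_0$ to the new endpoint. Our polygon follows $z_0,\dots,z_{M+1}$, subtracts $q_0$, and follows the ladder back to $z_0$.

Call $[z_i,z_{i+1}]$ segment $i$. Cut segment $0$ into $n$ steps, and each other segment into $n'\le n$ steps. Within a segment, let consecutive lengths have ratios $\rho_1,\rho_2,\dots$, where $\rho_l=\sqrt{1+\delta\rho_{l-1}}$. Take $\rho_0=0$, except that $\rho_0=1$ on segment $0$ in part (a). This gives points $y_0,\dots,y_K=y_0$ and steps $u_k=y_k-y_{k+1}$.

For now, allow any $\theta_0\in[0,r]$ in part (b). Below, $n'$ is large, $\epsilon$ is small, and $\asymp$ hides constants independent of $n,n',\epsilon,\theta_0$. Since $r-\rho_l\le\frac\delta{r+1}(r-\rho_{l-1})$ and $\delta<r$, the product $\prod_{l\ge1}r/\rho_l$ converges. A segment with $n$ steps therefore has first step of length $\asymp r^{-n}$. Its last step covers a fraction of the segment tending to $1-1/r$.

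**Assigning step sizes.** Define
$$I_k=\{\tau:\|u_k-\tau u_{k-1}\|<c\|u_{k-1}\|\},\qquad\theta_k=\min\{\sqrt{1+\delta\theta_{k-1}},\ \sup I_k\},$$
and put $\eta_k=\theta_k\eta_{k-1}$ and $g_k=u_k/\eta_k$. Suppose the interval $I_k$ meets $(0,\sqrt{1+\delta\theta_{k-1}}\,]$. Then $\theta_k>0$, and
$$\eta_k\|g_k-g_{k-1}\|=\|u_k-\theta_ku_{k-1}\|\le c\|u_{k-1}\|.$$
Equality holds here or in the growth condition, so these data obey (2). We check that the intersection is nonempty at each kind of transition.

1. *Entering a segment.* The new step is tiny compared with the old one, so $I_k$ is close to $(-c,c)$ and $\theta_k\asymp1$.
2. *Inside a segment.* Here $I_k=(\rho_l-c,\rho_l+c)$. If $\theta$ equals $\rho_0$ at the segment's first step, then $\theta_k=\rho_l$ throughout. If it exceeds $\rho_0$, then $\rho_l<\theta_k\le r$ throughout.
3. *Taking $q_0$.* The previous step is $hv$, with $h\to(1-1/r)\|z_M\|$. By (L3), $\cos\psi/h$ belongs to $I_k$ and stays below $r$ by a fixed margin. The growth factor tends to $r$, so $\cos\psi/h<\theta_k\le r$.
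4. *Entering block $j$.* Now $\|p_j\|=(1-\epsilon)c\|q_{j-1}\|$, so $0\in I_k$. Strict (L1) at $x=w_{j-1}$ gives $\langle p_j,q_{j-1}\rangle<0$. Hence $\theta_k=\sup I_k\to0$ as $\epsilon\to0$.
5. *Inside a pair.* Here $1\in I_k$, so $1<\theta_k\le r$.

**Building a convex function.** Group the points $y_k$ by the segment or block containing their step. Assign the origin to segment $M$. Rank the groups, from lowest to highest, as
$$\text{segment }M,\ \dots,\ \text{segment }0,\ \text{block }1,\ \dots,\ \text{block }J.$$
Let $y_G$ and $\eta_G$ be the last point and last step size of group $G$. For $\theta_0>0$, the data have three properties.

*(i) Convexity within a group.* The points of a group are collinear. The components of their gradients along the group's first step are positive and strictly decreasing along the walk, by items 2, 3 and 5. The exception is segment $0$ in part (a), where all gradients are equal. In every group, $\|\eta_Gg_k\|\asymp1$.

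*(ii) Separation.* For each step $u$ of $G$ and each point $x$ of a lower group, $\langle u/\|u\|,x-y_G\rangle$ is at most a fixed negative constant. It suffices to check this for the geometry at $\epsilon=0$. For a block, use (L1) on ladder points. The other lower points lie in the cone spanned by $z$ and $v$, so use (L2) and (L1) at the origin. For segment $i<M$, all lower points satisfy $\langle z_i-z_{i+1},x-z_{i+1}\rangle\le0$, and $y_G$ lies a distance $\asymp1$ before $z_{i+1}$.

*(iii) Separation of scales.* From segment $i$ to segment $i+1$, the value $\eta_G$ grows by a factor $\asymp r^{n'}$. Entering a block multiplies the step size by a factor tending to zero with $\epsilon$. Fix $n'$ large, and then restrict to $\epsilon\le\epsilon_1$ with $\epsilon_1$ small. This makes $\eta_{G'}/\eta_G$ as large as desired whenever $G'$ is lower than $G$, uniformly in $n\ge n'$ and $\theta_0$.

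For $y_k\in G$, take an affine function $\ell_k$ with gradient $\eta_Gg_k$. Make consecutive functions in $G$ agree at the midpoint of their two points. Make the last one equal a small constant $\zeta>0$ at $y_G$. Put $h_G=\max_{y_k\in G}\ell_k$.

By (i), $\ell_k$ is the unique maximal function of its group at $y_k$, counting identical functions once. Also $h_G\ge\zeta$ at the points of $G$. By (ii), if $\zeta$ is small enough, $h_G\le-\zeta$ at all lower points. All $h_G$ are uniformly bounded on the polygon. Define
$$\tilde f=\max_G\ h_G/\eta_G .$$
At a point of $G$, higher groups contribute negative values. By (iii), lower groups contribute less than $\zeta/(2\eta_G)$. So $\tilde f$ is convex, and it is affine with gradient $g_k$ near each $y_k$.

**Part (a).** Fix $\epsilon=\epsilon_1$. Since $K-n$ is constant, every large $K$ occurs. Choose $\eta_0$ so that $\|g_0\|=1$. Then $\eta_0=O(r^{-K})$.

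Segment $0$ contributes one affine piece to $\tilde f$. Its last step size and last ratio converge to positive limits as $n\to\infty$. So do the finitely many later step sizes and ratios, and the strict inequalities in items 2, 3 and 5 hold in the limit. Hence $\tilde f$ has a Lipschitz constant independent of $n$, and it is affine on balls of a fixed radius around all $y_k$.

Among the $y_k$, the value of $\tilde f$ is smallest at the origin, where its gradient is bounded away from zero. Truncate $\tilde f$ from below at a level slightly under $\tilde f(0)$. The result attains its minimum on a ball and is unchanged on balls around the $y_k$, with radii independent of $n$. Convolve it with an even smooth probability density of sufficiently small fixed support.

We obtain a convex $f$ with a minimizer and with $\nabla f(y_k)=g_k$. Its gradient is bounded and $L_0$-Lipschitz, with $L_0$ independent of $n$. Thus $\eta_0L_0\le Cr^{-K}$. Multiplying $f$ by a constant and dividing $\eta_0$ by it preserves this product and the iterates. We can therefore match any prescribed $\eta_0,L$ with $\eta_0Lr^K\ge C$. Every client returns $y_K=y_0$, so the server never moves.

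**Part (b).** The step sizes must now return to their initial values as well. Set $u_K=u_0$, and define $\theta_K,\eta_K$ as in item 1. For fixed $n$, the map
$$(\theta_0,\epsilon)\mapsto\big(\theta_K-\theta_0,\ \log(\eta_K/\eta_0)\big)$$
is continuous on $[0,r]\times(0,\epsilon_1]$. Its first component is positive at $\theta_0=0$ and nonpositive at $\theta_0=r$. At $\epsilon=\epsilon_1$, its second component is at least $n\log r-O(1)$. Fix $n$ making this positive. As $\epsilon\to0$, that component tends to $-\infty$ uniformly in $\theta_0$, by item 4.

The Poincaré–Miranda theorem states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if each component has opposite weak signs on the corresponding pair of sides. It gives parameters with $\theta_K=\theta_0>0$ and $\eta_K=\eta_0$. The data are then periodic.

Here all affine pieces are distinct, so
$$\tilde f(y_j)>\tilde f(y_k)+\langle g_k,y_j-y_k\rangle\qquad(0\le j\ne k<K).$$
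For small $\mu_0>0$, these inequalities survive subtracting the values and gradients of $\frac{\mu_0}2\|x\|^2$ from the data. Take the maximum of the modified affine functions, smooth it by convolution, and add $\frac{\mu_0}2\|x\|^2$ back. The result is strongly convex, has Lipschitz gradient, and has gradient $g_k$ at each $y_k$.

Finally, start the orbit at the origin. By item 4, the next ratio is below one and does not depend on the initial $\theta$, so we may take $\theta_0=1$. Rescaling the function gives any prescribed $\eta_0$. ∎
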